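\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}

\def\e{\mathrm{e}}
\def\d{\mathrm{d}}
\def\B{\mathbf{B}}
\def\R{\mathcal{R}}
\def\defas{\mathrel{:=}}
\def\norm#1{\|#1\|}
\def\sn#1{|#1|_{*}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\df}{def}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Under-Approximate Reachability Analysis with Relative Error Guarantees for a Class of Stiff and Degenerate Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under-approximations of reachable sets certify that states can be attained. For linear time-invariant systems, their accuracy is usually stated as an absolute error, with constants that grow with the system matrix and the time horizon. Such bounds say little about stiff systems or thin reachable sets. In this note, we give a method, based on Taylor polynomials evaluated in exact arithmetic, with a relative error guarantee. The initial and input sets are affine images of unit balls. They may be degenerate, subject to an invariance condition that holds if the reachable set has interior points, or if the initial state is zero and the zero input is admissible. Suppose that the eigenvalues of the $n\times n$ system matrix satisfy $|\re\lambda|\geq\alpha|\lambda|-\omega$. With $O((n+\omega T)/\sqrt{\varepsilon})$ time steps, the method returns a subset of the reachable set at time $T$ that contains this set scaled by $1-\varepsilon$ about its center. With $O((n+\omega T)/\varepsilon)$ steps, it under-approximates the reachable tube to within $\varepsilon$ times its diameter. The constants depend on $\alpha$ only. For real spectra, the step counts thus depend on $n$ and $\varepsilon$ alone. In that case, they are worst-case optimal up to absolute constants: the first among all zonotopes, for single-input systems, and the second among all unions of convex sets.
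\end{abstract}

\section{Introduction}
Verification and control synthesis for uncertain dynamical systems rest on guaranteed estimates of reachable sets and tubes. Over-approximations prove that a region is avoided. Under-approximations prove that a region is reached, as required in falsification and in steering under input constraints. Linear models in these applications are often stiff and have few inputs, so their reachable sets can be far thinner in some directions than in others. In this paper, we ask how many time steps are needed to under-approximate such sets accurately in every direction.

Set-propagation methods obtain under-approximations from piecewise constant inputs \cite{Girard06,Serry21}, provided that transition matrices and their integrals are available exactly. For a fixed system, such inputs are known to give a second-order error in the Hausdorff distance \cite{Veliov92,Doitchinov93}. Schemes of higher order, which use additional smoothness or moments of the input, appear in \cite{Baier94,Ferretti97}. The error constants in these results depend on the system.

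Serry and Liu \cite{SerryLiu} removed the need for exact matrix exponentials. They propagate sets with Taylor polynomials and deflate them at each step to compensate for the truncation. Their main result gives first-order convergence for reachable sets and tubes when the initial and input sets are full-dimensional. It requires at least $T\norm{A}$ steps, where $A$ is the system matrix and $T$ the horizon, and its constants are exponential in $T\norm{A}$. The Taylor order depends on the condition numbers of the propagated sets, and nearly degenerate reachable sets are left as an open problem. Controllable systems with zonotopic inputs were later treated in \cite{SerryLiu23}. Wetzlinger et al.\ \cite{Wetzlinger23} tune an over-approximation to a prescribed Hausdorff error and extract an under-approximation by a Minkowski difference. An absolute error bound, however, carries no information about directions in which the set is thinner than the bound.

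Relative errors have been studied in convex geometry and approximation theory. Reis and Rothvoss \cite{Reis26}, improving on Talagrand \cite{Talagrand90}, recently showed that every zonotope in $\mathbb{R}^n$ is approximated within a factor $1\pm\varepsilon$ by one with $O(n/\varepsilon^2)$ generators. Their construction starts from a given zonotope and is not known to run in polynomial time. For polynomials of degree $n$, which correspond to chains of integrators, a Chebyshev grid with $O(n/\varepsilon)$ steps preserves the $L^1$ norm within a factor $1\pm\varepsilon$ \cite[Lemma~3.1]{Kane17}.

In this work, we strengthen the main result of \cite{SerryLiu} in three respects. First, full-dimensionality is replaced by an invariance condition, which admits uncontrollable systems and reachable sets without interior. A single deflation suffices, and no condition number of a propagated set appears (Theorem~\ref{thm:method}). Second, if the eigenvalues of $A$ satisfy $|\re\lambda|\geq\alpha|\lambda|-\omega$, then an explicit grid with $N$ steps yields the \emph{relative} error $C(n+\omega T)^2/N^2$ at the final time, where $C$ depends on $\alpha$ only. The error for the tube is at most $C(n+\omega T)/N$ times its diameter (Theorem~\ref{thm:convergence}). One can take $\omega=0$ unless $A$ has a nonzero imaginary eigenvalue. The number of steps is then governed by the dimension and the damping ratio, whatever the horizon, the stiffness, and the eigenvectors. To our knowledge, a second-order bound of this kind is new even when exact exponentials are available. Third, for real spectra, the dependence on both $n$ and the accuracy is optimal in the worst case, among zonotopes for single-input reachable sets and among unions of convex sets for tubes (Theorem~\ref{thm:lower}).

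The idea of deflating Taylor approximations comes from \cite{SerryLiu}, and the underlying recursion from \cite{Girard06}. Our main new tool is a local Bernstein-type estimate for exponential sums whose constants, added over all time scales, are of order $n+\omega T$. Its proof borrows two classical devices: contour integrals with Blaschke products, as in Newman's inequality \cite{Newman76}, and Tur\'an's interpolation argument \cite{Turan84}, which is used to pass from an interval to a half-line in \cite{Erdelyi16}.

\section{Preliminaries}
We write $[a;b]\defas[a,b]\cap\mathbb{Z}$, and $\id$ is the identity matrix. Each space $\mathbb{R}^p$ carries a norm $\norm{\cdot}$ with closed unit ball $\B$, the dimension being clear from the context. Matrices carry the induced norms. The column space and the Moore--Penrose inverse of $G$ are $\mathrm{col}(G)$ and $G^\dagger$. Sums of sets are Minkowski sums, $\norm{\Omega}\defas\sup_{x\in\Omega}\norm{x}$, and $\mathfrak{d}$ is the Hausdorff distance. The support function of a non-empty compact convex set $\Omega$ is $h_\Omega(y)\defas\max_{x\in\Omega}y^\intercal x$. Inclusions between such sets are equivalent to inequalities between their support functions.

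Throughout, $\sn{\cdot}$ denotes a seminorm on $\mathbb{C}^n$ of the form $\sn{y}=\max_{x\in\Omega}|y^\intercal x|$, where $\Omega=-\Omega\subset\mathbb{R}^n$ is non-empty, compact, and convex. Every seminorm on $\mathbb{R}^n$ extends to one of this form. The maximum principle and Cauchy's estimates hold for $\sn{\cdot}$, since they hold for each scalar function $y^\intercal x$. An entire function $q\colon\mathbb{C}\to\mathbb{C}^n$ \emph{has exponents} $(\mu_j)$ if $\prod_j(\d/\d t-\mu_j)q=0$.

\begin{lemma}[Bernstein's inequality]\label{lem:bernstein}
If $f$ is a $\mathbb{C}^n$-valued trigonometric polynomial of degree at most $k$, then $\max\sn{f'}\leq k\max\sn{f}$ and $\int_0^{2\pi}\sn{f'}\leq k\int_0^{2\pi}\sn{f}$.
\end{lemma}
\begin{proof}
The interpolation formula of M.~Riesz \cite[Ch.~X, \S3]{Zygmund} expresses $f'$ as a fixed linear combination of translates of $f$, with coefficients whose absolute values add up to $k$.
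\end{proof}

The \emph{defect} of a continuous function $f$ on a compact interval $I$ is
\[
\df(f,I)\defas\int_I\sn{f}-\Big|\int_I f\Big|_{*}\geq0 .
\]
The next lemma is a form of the classical second-order estimate of \cite{Veliov92,Doitchinov93}.

\begin{lemma}\label{lem:defect}
Let $f\colon J\to\mathbb{R}^n$ be twice continuously differentiable, and let the compact interval $J$ be partitioned into intervals $I$ of length at most $h$. Then
\[
\sum_I\df(f,I)\leq\frac{h^2}{4}\Big(\max_J\sn{f'}+\int_J\sn{f''}\Big).
\]
\end{lemma}
\begin{proof}
Choose $G$ with $G''=\sn{f''}$. The function $g=\sn{f}+G$ is the supremum of the convex functions $x^\intercal f+G$, $x\in\Omega$. Hence $g''$ is a non-negative measure, and its mass in the interior of $J$ is at most $2\max_J\sn{f'}+\int_J\sn{f''}$. Let $I$ have midpoint $s_0$, and put $k_I(s)=(|I|/2-|s-s_0|)^2/2\leq h^2/8$. Then $\int_I(f-f(s_0))=\int_Ik_If''$, and likewise for $g$ and $G$. Since $G''\geq0$,
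\[
\df(f,I)\leq\int_I\big(\sn{f}-\sn{f(s_0)}\big)+\Big|\int_I(f-f(s_0))\Big|_{*}\leq\int_Ik_Ig''+\int_Ik_I\sn{f''}.
\]
Summing over $I$ proves the claim.
\end{proof}

\section{System Description and Problem Formulation}\label{sec:system}
We study the system
\begin{equation}\label{eq:system}
\dot x(t)=Ax(t)+u(t),\qquad x(0)\in X_0,\quad u(t)\in U,\quad t\in[0,T],
\end{equation}
with $A\in\mathbb{R}^{n\times n}$, $T>0$, and measurable inputs. The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] $X_0=c_x+G_x\B$ and $U=c_u+G_u\B$, where $G_x\in\mathbb{R}^{n\times p_x}$ and $G_u\in\mathbb{R}^{n\times p_u}$ have arbitrary ranks.
\item[(A2)] The subspace $\mathcal{V}\defas\mathrm{col}([G_x,G_u,AG_u,\dots,A^{n-1}G_u])$ is $A$-invariant and contains $c_x$ and $c_u$.
\item[(A3)] The numbers $\alpha\in(0,1]$ and $\omega\in[0,\norm{A}]$ satisfy $|\re\lambda|\geq\alpha|\lambda|-\omega$ for every eigenvalue $\lambda$ of $A$.
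\end{enumerate}
The reachable set at time $t$ is $\R(t)=c(t)+Y(t)$, where
\[
c(t)\defas\e^{tA}c_x+\int_0^t\e^{sA}c_u\,\d s,\qquad
Y(t)\defas\e^{tA}G_x\B+W(t),\qquad
W(t)\defas\int_0^t\e^{sA}G_u\B\,\d s .
\]
The set-valued integral $W(t)$ is compact, convex, and symmetric, and it increases with $t$. Its support function is \cite[Sec.~8.6]{Aubin90}
\begin{equation}\label{eq:support}
h_{W(t)}(y)=\int_0^t\sn{p(s)}\,\d s,\qquad\text{where } p(s)=\e^{sA^\intercal}y \text{ and } \sn{\cdot}=h_{G_u\B}\text{ on }\mathbb{R}^n.
\end{equation}
The reachable tube is $\R([0,T])\defas\bigcup_{t\in[0,T]}\R(t)$. As in \cite{SerryLiu}, arithmetic is exact, but the matrix exponential and its integral are accessible only through
\[
\mathcal{L}(t,k)\defas\sum_{j=0}^{k-1}\frac{(tA)^j}{j!},\qquad\mathcal{T}(t,k)\defas\int_0^t\mathcal{L}(s,k)\,\d s .
\]
We seek under-approximations of the reachable sets and of the tube. In particular, given $\varepsilon\in(0,1]$, we want a set $\Lambda$ of \emph{relative error} $\varepsilon$, that is,
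\begin{equation}\label{eq:relative}
c(T)+(1-\varepsilon)Y(T)\subseteq\Lambda\subseteq\R(T).
\end{equation}

\begin{remark}[Scope of the assumptions]\label{rem:scope}
Since $Y(T)$ spans $\e^{TA}\mathcal{V}$, (A2) holds whenever $\R(T)$ has interior points. This covers the setting of \cite{SerryLiu} and all controllable pairs $(A,G_u)$. It also holds whenever $X_0=\{0\}$ and $0\in U$. Some condition of this kind is needed: for $n=1$, $A=1$, $X_0=\{1\}$, and $U=\{0\}$, the set $\R(1)=\{\e\}$ contains no rational point.

Assumption (A3) excludes no matrix, as one may take $\alpha=1$ and $\omega=\max|\im\lambda|$. For a real spectrum, this gives $\omega=0$. If $A$ has no nonzero imaginary eigenvalue, one may instead take $\omega=0$ and let $\alpha$ be a lower bound on the damping ratios $|\re\lambda|/|\lambda|$ of the nonzero eigenvalues.
\end{remark}

\begin{remark}[Use of relative errors]
Property \eqref{eq:relative} is preserved by linear maps. Thus $\Lambda$ covers the fraction $1-\varepsilon$ of the reachable range of every scalar output, however small that range is. The property does not depend on the units of the states.
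\end{remark}

\section{Proposed method}
Fix a grid $0=t_0<t_1<\dots<t_N=T$. It is arbitrary for now and will be chosen in Section~\ref{sec:grid}. Our starting point is the family of sets
\begin{equation}\label{eq:Gamma}
\Gamma_i\defas\e^{t_iA}X_0+\sum_{j=1}^i\Big(\int_{t_{j-1}}^{t_j}\e^{sA}\,\d s\Big)U\subseteq\R(t_i),\qquad i\in[0;N],
\end{equation}
which are reached by piecewise constant inputs. We replace the matrices in \eqref{eq:Gamma} by polynomials in $A$ and show that the errors lie in a small multiple of $Y(t_i)$. With the convention $1/0=\infty$, put
\[
\eta\defas\min\Big\{\frac{t_1}{2n},\frac1{8\norm{A}}\Big\},\qquad Q\defas G_x\B+\eta\sum_{r=0}^{n-1}(\eta A)^rG_u\B .
\]

\subsection{Absorbing functions of the system matrix}
A truncation error is a function of $A$. Such a function is a combination of short time shifts, with coefficients that are bounded independently of the eigenvectors.

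\begin{lemma}\label{lem:shifts}
There are $b_0,\dots,b_{n-1}\geq0$ with $\sum_jb_j\leq6^n$ such that the following holds. Let $f$ be entire with real Taylor coefficients, and let $|f(z)|\leq1$ for $|z|\leq1/\eta$. Then, for either sign, $f(A)=\sum_{j=0}^{n-1}\beta_j\e^{\pm j\eta A}$ with real $\beta_j$ satisfying $|\beta_j|\leq b_j$.
\end{lemma}
\begin{proof}
The eigenvalues $w_1,\dots,w_n$ of $E=\e^{\pm\eta A}$ satisfy $|w_j-1|\leq\e^{1/8}-1<1/7$. The function $\varphi(w)=f(\pm\eta^{-1}\log w)$ is bounded by $1$ on $|w-1|\leq1/2$, and $\varphi(E)=f(A)$. Newton's interpolation formula and the Cayley--Hamilton theorem give
\[
f(A)=\sum_{r=0}^{n-1}\varphi[w_1,\dots,w_{r+1}]\prod_{j=1}^r(E-w_j\id).
\]
By Cauchy's formula on $|w-1|=1/2$, the divided difference of order $r$ has modulus at most $\frac75(\frac{14}5)^r$. The coefficient of $E^j$ is therefore bounded by the coefficient $b_j$ of $w^j$ in $\frac75\sum_{r<n}(\frac{14}5)^r(w+\frac87)^r$. Setting $w=1$ gives $\sum_jb_j=\frac75\sum_{r<n}6^r\leq6^n$. Finally, take real parts.
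\end{proof}

\begin{corollary}\label{cor:absorb}
Let $t\in[t_1,T]$.
\begin{enumerate}
\item[(a)] Let $f_s$, $s\in[0,t]$, be functions as in Lemma~\ref{lem:shifts} with $s\mapsto f_s(A)$ continuous, and let $\xi\colon[0,t]\to\B$ be measurable. Then $\int_0^t\e^{sA}f_s(A)G_u\xi(s)\,\d s\in2\cdot6^nW(t)$.
\item[(b)] $\e^{tA}Q\subseteq3n6^nY(t)$.
\end{enumerate}
\end{corollary}
\begin{proof}
We use \eqref{eq:support} and $n\eta\leq t/2$. In (a), apply Lemma~\ref{lem:shifts} with the plus sign for $s\leq t/2$ and the minus sign otherwise. The inner product of the integral with $y$ is then at most
\[
\sum_jb_j\Big(\int_0^{t/2}\sn{p(s+j\eta)}\,\d s+\int_{t/2}^t\sn{p(s-j\eta)}\,\d s\Big)\leq2\cdot6^nh_{W(t)}(y).
\]
In (b), apply the lemma to $f(z)=\e^{uz-1}(\eta z)^r$ with $u\in[0,\eta]$. This gives
\[
\sn{(\eta A^\intercal)^rp(t)}\leq\e\sum_jb_j\sn{p(t-u-j\eta)}.
\]
Integrating over $u$ shows that $\eta\,\e^{tA}(\eta A)^rG_u\B\subseteq\e\,6^nW(t)$. Now sum over $r$ and add $\e^{tA}G_x\B$.
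\end{proof}

\subsection{Approximating the matrix exponential and its integral}
Our steps may be much longer than $1/\norm{A}$, so we use the standard technique of scaling and squaring. Let $m$ be the least integer with $2^m\eta\geq T$, and let $k\geq1$. Put $P_0\defas\id$ and, for $i\in[1;N]$,
\begin{equation}\label{eq:matrices}
\begin{gathered}
h_i\defas2^{-m}(t_i-t_{i-1}),\qquad E_i\defas\mathcal{L}(h_i,k),\\
P_i\defas P_{i-1}E_i^{2^m},\qquad V_i\defas P_{i-1}\mathcal{T}(h_i,k)\prod_{j=0}^{m-1}\big(\id+E_i^{2^j}\big).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:taylor}
Assume that $\delta_k\defas6T/(\eta\,k!)\leq1$. There are entire functions $f_s$, $s\in[0,T]$, with real Taylor coefficients and with $s\mapsto f_s(A)$ continuous, such that
\[
P_i=\e^{t_iA}(\id+f_{t_i}(A)),\qquad V_i=\int_{t_{i-1}}^{t_i}\e^{sA}(\id+f_s(A))\,\d s .
\]
Moreover, $\norm{f_s(A)}\leq\delta_k$, and $|f_s(z)|\leq\delta_k$ for $|z|\leq1/\eta$.
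\end{lemma}
\begin{proof}
For $s=t_{i-1}+jh_i+u$ with $j\in[0;2^m-1]$ and $u\in[0,h_i]$, let $P(s)=P_{i-1}E_i^j\mathcal{L}(u,k)$. Then $P$ is continuous, $P(t_i)=P_i$, and the integral of $P$ over $[t_{i-1},t_i]$ is $V_i$. Also, $P(s)=\e^{sA}(\id+f_s(A))$, where $1+f_s$ is a product of factors
\[
\e^{-hz}\sum_{j<k}\frac{(hz)^j}{j!}=1-\int_0^h\e^{-uz}\frac{z^ku^{k-1}}{(k-1)!}\,\d u
\]
whose parameters $h\leq\eta$ add up to $s$. Give a power series $\sum_ja_jz^j$ the submultiplicative norm $\sum_j|a_j|\eta^{-j}$. The last integral has norm at most $\e(h/\eta)^k/k!\leq\e h/(\eta\,k!)$. Hence $f_s$ has norm at most $\exp(\e T/(\eta\,k!))-1\leq\delta_k$. Both bounds follow, because $\norm{A}\leq1/\eta$.
\end{proof}

\subsection{Determining the Taylor order}
Write $c_u=G_ub+c'$ in any way. Since $Q$ spans $\mathcal{V}$, we can choose $\beta\geq0$ with $\B\cap\mathcal{V}\subseteq\beta Q$. One valid choice is the largest norm of the $n+1$ row blocks of $[G_x,\eta G_u,\dots,\eta^nA^{n-1}G_u]^\dagger$.

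\begin{definition}\label{def:order}
Given a deflation parameter $\delta\in(0,1)$, let $k$ be the least positive integer with
\[
k!\geq\frac{3n6^{n+1}\kappa T}{\eta\delta},\qquad\text{where }\ \kappa\defas1+\norm{b}+\beta\big(\norm{X_0}+T\e^{T\norm{A}}\norm{c'}\big).
\]
\end{definition}

If $X_0=\{0\}$ and $0\in U$, we can take $c'=0$ and $\norm{b}\leq1$. Then $\kappa\leq2$, however degenerate the reachable set is. In the setting of \cite{SerryLiu}, we can take $\kappa=1+\norm{G_u^\dagger c_u}+\norm{G_x^\dagger}\norm{X_0}$, which involves the given sets only.

\subsection{Under-approximations of reachable sets and tubes}
We can now state the method.

\begin{theorem}\label{thm:method}
Assume (A1) and (A2). Given any grid and any $\delta\in(0,1)$, choose $k$ by Definition~\ref{def:order}, and define
\begin{equation}\label{eq:Lambda}
\Lambda_i\defas P_i\big(c_x+(1-\delta)G_x\B\big)+\sum_{j=1}^iV_j\big(c_u+(1-\delta)G_u\B\big),\qquad i\in[0;N].
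\end{equation}
Then $\Lambda_i\subseteq\R(t_i)$ and $\Gamma_i\subseteq\Lambda_i+2\delta Y(t_i)$ for all $i\in[0;N]$. In particular, $\bigcup_i\Lambda_i\subseteq\R([0,T])$.
\end{theorem}
\begin{proof}
The case $i=0$ is clear, so let $t=t_i\geq t_1$. Take $x_0\in X_0$ and $u_1,\dots,u_i\in U$, and let $u(s)=u_j$ on the $j$th step. Consider the point $P_ix_0+\sum_jV_ju_j$ and the point of $\Gamma_i$ defined by the same data. By Lemma~\ref{lem:taylor}, their difference is
\[
v=\e^{tA}f_t(A)x_0+\int_0^t\e^{sA}f_s(A)u(s)\,\d s .
\]
Write $u(s)=G_u(b+\xi(s))+c'$ with $\xi(s)\in\B$. By Corollary~\ref{cor:absorb}(a), the contribution of $G_u(b+\xi(s))$ lies in $2\cdot6^n\delta_k(1+\norm{b})W(t)$. The rest of $v$ is $\e^{tA}v'$, where
\[
v'=f_t(A)x_0+\int_0^t\e^{(s-t)A}f_s(A)c'\,\d s .
\]
By (A2), $v'\in\mathcal{V}$, and $\norm{v'}\leq\delta_k(\norm{X_0}+T\e^{T\norm{A}}\norm{c'})$. Thus $v'\in\beta\norm{v'}Q$, and Corollary~\ref{cor:absorb}(b) gives
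\[
v\in3n6^n\kappa\delta_kY(t)\subseteq\delta Y(t).
\]
Restrict the data to the deflated sets in \eqref{eq:Lambda}. The points of $\Gamma_i$ so obtained form the set $\Gamma_i'=c(t)+(1-\delta)(\Gamma_i-c(t))$. We have shown that $\Lambda_i\subseteq\Gamma_i'+\delta Y(t)$ and $\Gamma_i'\subseteq\Lambda_i+\delta Y(t)$. Since $\Gamma_i-c(t)\subseteq Y(t)$ and $Y(t)$ is convex, both claims follow.
\end{proof}

\subsection{Choosing the time grid}\label{sec:grid}
Let $\lambda_1,\dots,\lambda_{n+1}$ consist of the eigenvalues of $A$, with multiplicity, and one additional zero. Put
\[
D\defas n+1+\omega T .
\]
Choose numbers $r_j$ with
\begin{equation}\label{eq:rates}
|\lambda_j|+D/T\leq r_j\leq2(|\lambda_j|+D/T),
\end{equation}
and order the indices so that $r_1\geq\dots\geq r_{n+1}$. Rough estimates of the eigenvalues suffice for this. For $a>0$, define
\begin{equation}\label{eq:density}
\tau_j\defas\sum_{i=1}^j\frac1{r_i},\qquad d(a)\defas D\sqrt{\frac aT}+\sum_{j=1}^{n+1}\min\Big\{\frac a{\tau_j},\frac{\tau_j}a\Big\}^{1/2}.
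\end{equation}
Informally, $\tau_j$ is the time over which the $j$ fastest modes can act together, and $d(a)$ measures how many modes must be resolved on $[a,2a]$. For $l\geq1$, let $a_l\defas2^{-l-1}T$, $J_l\defas[a_l,2a_l]$, and $d_l\defas d(a_l)$. The blocks $J_l$ cover $(0,T/2]$.

\begin{definition}[Graded grid]\label{def:grid}
Given an integer $K\geq2$, let $N_l\defas\lfloor Kd_l\rfloor$. The graded grid consists of $0$, the points
\[
a_l\Big(1+\frac{i^2}{i^2+(N_l-i)^2}\Big),\qquad i\in[0;N_l],
\]
for all $l$ with $N_l\geq1$, and the images of all these points under $t\mapsto T-t$.
\end{definition}

Since $d_1\geq D/2\geq1$, the point $T/2$ belongs to the grid. Each maximal run of consecutive blocks with $N_l=0$ forms a single step. In this way, gaps in the spectrum cost almost nothing.

\begin{lemma}\label{lem:count}
The graded grid satisfies $N\leq36KD$ and $t_1\geq1/(4K^2D^2r_1)$.
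\end{lemma}
\begin{proof}
Summing geometric series gives $\sum_ld_l\leq2D+7(n+1)\leq9D$. Every run lies immediately to the left of a block with $N_l\geq1$. Hence $[0,T/2]$ contains at most $2\sum_lN_l\leq18KD$ steps. Next, $t_1=a_l$ for some $l$ with $Kd_l\geq1$, and $d(a)\leq2D\sqrt{ar_1}$ for all $a$.
\end{proof}

\section{Implementation using zonotopes and complexity}
For any norms, all the sets $\Lambda_i$ are determined by the $2N$ matrices $P_i$ and $V_i$, together with the given data. Memory is therefore linear in $N$. If the unit balls in (A1) are cubes, then $\Lambda_i$ is a zonotope with the generator matrix
\[
(1-\delta)[P_iG_x,V_1G_u,\dots,V_iG_u],
\]
which has $p_x+ip_u$ columns. For a single input and $X_0=\{0\}$, the set $\Lambda_N$ has $N$ generators.

Each step of \eqref{eq:matrices} takes $O(k+m)$ matrix products. Consider the graded grid with $\delta=K^{-2}$, and let $\ell=\log(nK(2+T\norm{A}))$. Lemma~\ref{lem:count} and \eqref{eq:rates} give $\log(T/\eta)=O(\ell)$, so that $m=O(\ell)$ and $k=O(n+\ell+\log\kappa)$. Once the grid and $\kappa$ are known, the method thus uses
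\[
O\big(KD\,(n+\ell+\log\kappa)\big)
\]
matrix products. If $\omega=0$, $X_0=\{0\}$, and $0\in U$, then this count depends on $A$ and $T$ only through $\log(2+T\norm{A})$. These are counts of arithmetic operations; rounding errors are not considered.

\section{Convergence}
Theorem~\ref{thm:method} guarantees under-approximation on every grid. Our main result bounds the error on the graded grid.

\begin{theorem}\label{thm:convergence}
Assume (A1)--(A3). Let $K\geq2$, and define $\Lambda_0,\dots,\Lambda_N$ by \eqref{eq:Lambda} on the graded grid with $\delta=K^{-2}$, so that $N\leq36K(n+1+\omega T)$. There is a constant $C$, depending on $\alpha$ only, such that the following hold.
\begin{enumerate}
\item[(a)] If $C/K^2\leq\varepsilon\leq1$, then $c(T)+(1-\varepsilon)Y(T)\subseteq\Lambda_N\subseteq\R(T)$.
\item[(b)] For every norm on $\mathbb{R}^n$, with $\Delta$ denoting the diameter of $\R([0,T])$ in that norm,
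\[
\max_{i\in[0;N]}\mathfrak{d}(\Lambda_i,\R(t_i))\leq\frac{C\Delta}{K^2},\qquad
\mathfrak{d}\Big(\bigcup_{i=0}^N\Lambda_i,\R([0,T])\Big)\leq\frac{C\Delta}{K}.
\]
\end{enumerate}
Consequently, for $\varepsilon\in(0,1]$, the relative error $\varepsilon$ is attained with $O((n+\omega T)/\sqrt{\varepsilon})$ steps, and the tube error $\varepsilon\Delta$ with $O((n+\omega T)/\varepsilon)$ steps. The implied constants depend on $\alpha$ only.
\end{theorem}

The proof rests on two lemmas, which are proved in the Appendix. Let $\mathcal{E}$ be the set of functions that have exponents $\lambda_1,\dots,\lambda_{n+1}$ and are real on $\mathbb{R}$. For an arbitrary seminorm $\sn{\cdot}$, write $|p|_1\defas\int_0^T\sn{p}$ and $|p|_\infty\defas\max_{[0,T]}\sn{p}$. In this section, constants depend on $\alpha$ only, and $C$ may change from line to line.

\begin{lemma}[Local estimates]\label{lem:local}
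There are constants $C$, $c\in(0,1]$, and $d_0\in(0,1/2]$ such that, for every $p\in\mathcal{E}$, there are numbers $M_l$, $l\geq1$, with
\begin{equation}\label{eq:masses}
\sum_lM_l\leq C|p|_1,\qquad\int_{J_l}\sn{p}\leq M_l\leq Ca_l|p|_\infty,
\end{equation}
and with the following properties.
\begin{enumerate}
\item[(a)] If $d_l>d_0$, then $a_l\sn{p(t)}\leq\e^{Cd_l}M_l$ for all $t\in\mathbb{C}$ within distance $ca_l$ of $J_l$.
\item[(b)] If $d_l\leq d_0$, then $a_l^2\sn{p'}+a_l^3\sn{p''}\leq Cd_l^2M_l$ on $J_l$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Discretization]\label{lem:grid}
On the graded grid, every $p\in\mathcal{E}$ satisfies
\begin{enumerate}
\item[(a)] $\sum_{i=1}^N\df(p,[t_{i-1},t_i])\leq CK^{-2}|p|_1$;
\item[(b)] $\sn{p(t)-p(t')}\leq CK^{-1}|p|_\infty$ whenever $t$ and $t'$ lie in the same step.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
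Take $p$ and $\sn{\cdot}$ as in \eqref{eq:support}. By the Cayley--Hamilton theorem, $p\in\mathcal{E}$. Equation \eqref{eq:Gamma} and Lemma~\ref{lem:grid}(a) give
\[
h_{\R(t_i)}(y)-h_{\Gamma_i}(y)=\sum_{j=1}^i\df(p,[t_{j-1},t_j])\leq CK^{-2}h_{W(T)}(y).
\]
Together with Theorem~\ref{thm:method}, this yields
\begin{equation}\label{eq:sandwich}
\Lambda_i\subseteq\R(t_i)\subseteq\Lambda_i+K^{-2}\big(2Y(t_i)+CW(T)\big).
\end{equation}
For $i=N$, we have $W(T)\subseteq Y(T)$, so $c(T)+Y(T)\subseteq\Lambda_N+\varepsilon Y(T)$ whenever $\varepsilon\geq(C+2)/K^2$. Subtracting $\varepsilon h_{Y(T)}$ from the support functions of both sides proves (a). The first bound in (b) follows from \eqref{eq:sandwich}, because $\norm{Y(t_i)}$ and $\norm{W(T)}$ are at most $\Delta/2$.

For the tube, let $t\in[t_{i-1},t_i]$. A point of $\R(t)$ has the form $x(t)+w$, where
\[
x(s)=\e^{sA}x_0+\int_0^s\e^{uA}c_u\,\d u,\qquad x_0\in X_0,\qquad w\in W(t)\subseteq W(t_i).
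\]
Hence $x(t_i)+w\in\R(t_i)$. The function $p=x-x_0$ belongs to $\mathcal{E}$, since $p'(s)=\e^{sA}(Ax_0+c_u)$ and the exponents include an additional zero. Moreover, $\norm{p}\leq\Delta$ on $[0,T]$. Lemma~\ref{lem:grid}(b), applied to the given norm, shows that $\norm{x(t)-x(t_i)}\leq C\Delta/K$. The first bound in (b) now completes the proof.
\end{proof}

\begin{remark}
Adding grid points preserves both parts of Lemma~\ref{lem:grid}, and hence (a) and (b) of Theorem~\ref{thm:convergence}. Prescribed times, such as a uniform grid, can therefore be included. In the setting of \cite{SerryLiu}, the homogeneous and input reachable sets are obtained by taking $U=\{0\}$ and $X_0=\{0\}$, respectively; (A2) still holds in both cases. Thus the first three of the four convergence estimates in \cite{SerryLiu} become second-order. The relative guarantee (a) concerns the final time. For another time, one uses that time as the horizon.
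\end{remark}

\section{Worst-Case Examples}
We now show that the step counts are optimal for real spectra. Let $n\geq2$, $g=\lfloor n/2\rfloor$, $T=1$, and, for $S\geq5$,
\[
A=-\mathrm{diag}(S,2S,S^2,2S^2,\dots,S^g,2S^g),\qquad v=(S,S,S^2,S^2,\dots,S^g,S^g)^\intercal .
\]
If $n$ is odd, append $-1$ to the diagonal of $A$ and $0$ to $v$. Assumption (A3) holds with $\alpha=1$ and $\omega=0$, and both examples below satisfy (A1) and (A2).

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon\leq10^{-3}$.
\begin{enumerate}
\item[(a)] Let $X_0=\{0\}$ and $U=[-1,1]v$. If $S$ is large enough, then every zonotope satisfying \eqref{eq:relative} has at least $n/(216\sqrt{\varepsilon})$ generators.
\item[(b)] Use the maximum norm, and let $U=\{0\}$ and $X_0=(1,\dots,1)^\intercal+r\B$. If $r>0$ is small enough, then $\Delta\leq2$, and every finite family of convex subsets of $\R([0,1])$ whose union is within Hausdorff distance $\varepsilon$ of $\R([0,1])$ has at least $n/(48\varepsilon)$ members.
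\end{enumerate}
\end{theorem}

\subsection{A single-input reachable set}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
If $n$ is odd, the last coordinate vanishes on $\R(1)$ and can be dropped. For $y=(y_1,\dots,y_g)\in(\mathbb{R}^2)^g$, we have $h_{\R(1)}(y)=\int_0^1|\sum_j\varphi_j|$, where $\varphi_j(s)=S^j(y_{j1}\e^{-S^js}+y_{j2}\e^{-2S^js})$. Let $\Omega\subset\mathbb{R}^2$ be the convex body with $h_\Omega(y_j)=\int_0^1|y_{j1}+y_{j2}x|\,\d x$. Substitute $x=\e^{-S^js}$. This shows that $\int_0^1|\varphi_j|\leq h_\Omega(y_j)$. It also shows that the integral of $|\varphi_j|$ over $[S^{-j-1/2},S^{-j+1/2}]$ tends to $h_\Omega(y_j)$ as $S\to\infty$, uniformly for bounded $y$. These intervals do not overlap. Hence, for large $S$, the Cartesian power $\Omega^g$ satisfies $(1-\varepsilon)\Omega^g\subseteq\R(1)\subseteq\Omega^g$.

Let $Z$ be a zonotope with $M$ generators that satisfies \eqref{eq:relative}. Replacing $Z$ by $(Z+(-Z))/2$, we may assume that it is centered at zero, and then $(1-2\varepsilon)\Omega^g\subseteq Z\subseteq\Omega^g$. Write its generators as $z_i=(z_{i1},\dots,z_{ig})$. Averaging support functions over a standard Gaussian vector gives
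\[
\sum_i\norm{z_{ij}}_2\leq w\quad\text{for each }j,\qquad\sum_i\norm{z_i}_2\geq(1-2\varepsilon)gw,
\]
where $w=\int_0^1\sqrt{1+x^2}\,\d x\leq2$. Since $2\norm{z_i}_2\leq\sum_j\norm{z_{ij}}_2+\max_j\norm{z_{ij}}_2$, we obtain
\[
\sum_i\Big(\sum_j\norm{z_{ij}}_2-\max_j\norm{z_{ij}}_2\Big)\leq4\varepsilon gw\leq8\varepsilon g .
\]
Assign each generator to an index $j$ that attains its maximum. By Markov's inequality, some $j$ has $M'\leq3M/g$ generators assigned to it, while the remaining generators satisfy $\sum\norm{z_{ij}}_2\leq24\varepsilon$.

For $x\in[0,1]$, let $\psi(x)=\sum|(-x,1)z_{ij}|$, where the sum is over the generators assigned to $j$. Since $h_\Omega((-x,1)^\intercal)=x^2-x+\frac12\leq\frac12$,
\[
0\leq x^2-x+\tfrac12-\psi(x)\leq\varepsilon+24\sqrt2\,\varepsilon\leq35\varepsilon .
\]
The function $\psi$ is affine on some interval of length $1/(M'+1)$. Taking a second difference there gives $(M'+1)^{-2}\leq140\varepsilon$. Thus $M'+1\geq1/(12\sqrt\varepsilon)\geq2$, and so $M'\geq1/(24\sqrt{\varepsilon})$. Finally, $M\geq gM'/3$ and $g\geq n/3$.
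\end{proof}

\subsection{A thin reachable tube}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
The tube contains the curve $c([0,1])$ and lies in its closed $r$-neighborhood, so $\Delta\leq1+2r$. The first two coordinates map the curve injectively into a parabola, so the curve contains no segment. By compactness, for small $r$, every convex subset of the tube has diameter at most $\varepsilon$.

Consider the points $c(S^{-j}\log(1/u))$, where $j\in[1;g]$ and $u\in[\frac14,\frac12]\cap(\frac14+4\varepsilon\mathbb{Z})$. There are at least $g/(16\varepsilon)\geq n/(48\varepsilon)$ of them. Coordinate $2j-1$ equals $u$ at the point indexed by $(j,u)$, and it is at least $4^{-1/5}>3/4$ at all points with a larger first index. The points are therefore at least $4\varepsilon$ apart. A set of diameter at most $\varepsilon$ is within distance $\varepsilon$ of at most one of them.
\end{proof}

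\section{Conclusion}
We have given a Taylor-based under-approximation method for linear systems satisfying (A1)--(A3). At the final time, it has a second-order relative error whose constant depends only on $\alpha$ and $n+\omega T$. Thin and exactly degenerate reachable sets that satisfy (A2) require no additional time steps. For real spectra, the step counts are optimal in the sense of Theorem~\ref{thm:lower}. That theorem does not address the term $\omega T$ or richer representations such as constrained zonotopes. We have not optimized the constants or tested the method numerically, and an analysis of rounding errors remains to be done.

\section*{Appendix}
Lemma~\ref{lem:local} is derived from three auxiliary results. The first separates fast and slow modes at a given time scale.

\begin{lemma}\label{lem:fastslow}
Let $a>0$, $d=d(a)$, and $\mathcal{F}=\{j\mid\tau_j\leq2a\}$. Then
\[
\sum_{j\in\mathcal{F}}\frac1{r_j}\leq\min\{2a,4ad^2\},\qquad\sum_{j\notin\mathcal{F}}r_j\leq\frac{2d^2}a .
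\]
Moreover, $d(a')\leq(a/a')^{1/2}d$ for $0<a'\leq a$.
\end{lemma}
\begin{proof}
If $\mathcal{F}\neq\emptyset$, the first sum equals some $\tau_j\leq2a$, and $d^2\geq\min\{a/\tau_j,\tau_j/a\}\geq\tau_j/(4a)$. For the second sum, let $j_0$ be the number of indices $i$ with $\tau_i\leq a$, and put $\tau_0=0$. If $j\notin\mathcal{F}$, then
\[
\tau_j/2\leq\tau_j-\tau_{j_0}\leq(j-j_0)/r_j,\qquad d\geq(j-j_0)\sqrt{a/\tau_j}.
\]
Hence $r_j\leq(2d/a)\sqrt{a/\tau_j}$, and we sum over $j\notin\mathcal{F}$. The last claim holds for each term of \eqref{eq:density}.
\end{proof}

The second result is the local estimate for decaying functions on a half-line.

\begin{lemma}\label{lem:halfline}
Let $L\geq1$. There are constants $C$, $c\in(0,1]$, and $d_0\in(0,1/2]$, depending on $L$ only, with the following property. Let $q$ have exponents $\mu_j$, indexed by a subset of $[1;n+1]$, such that $|\mu_j|\leq Lr_j$ and $\re\mu_j\leq-r_j/L$. Let $a>0$ and $d=d(a)$. Then there is a weight $w_a\geq0$ on $[0,\infty)$ with
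\begin{equation}\label{eq:weight}
w_a=0\text{ on }[0,a/2),\qquad w_a(s)\leq\min\{1,a/s\},\qquad\int_0^\infty w_a\leq2a,
\end{equation}
such that $M=\int_0^\infty\sn{q}w_a$ satisfies the following.
\begin{enumerate}
\item[(a)] If $d>d_0$, then $a\sn{q(t)}\leq\e^{Cd}M$ for all $t\in\mathbb{C}$ within distance $ca$ of $[a,2a]$.
\item[(b)] If $d\leq d_0$, then $a^{i+1}\sn{q^{(i)}}\leq Cd^{2i}M$ on $[a,2a]$ for $i\in[0;2]$.
\end{enumerate}
\end{lemma}
\begin{proof}
All constants in this proof depend on $L$ only. Define
\[
\hat q(z)=\int_0^\infty\e^{-zs}q(s+a/2)\,\d s,\qquad F(z)=\prod_j\frac{z-\mu_j}{z+\bar\mu_j},\qquad\gamma(\rho)=\sum_j\frac{|\mu_j|}{(\rho+|\mu_j|)^2}.
\]
The function $\hat q$ extends to a rational function that vanishes at infinity and has denominator $\prod_j(z-\mu_j)$. The function $\gamma(\rho)$ is non-increasing, and $\rho^2\gamma(\rho)$ is non-decreasing. For $b\geq a$, put
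\[
M(b)=\int_{a/2}^\infty\sn{q(s)}\min\{1,b^2/s^2\}\,\d s .
\]

\emph{Step 1: a lower bound for $F$.} Let $\nu=L^{-2}$ and $\Sigma=\{z\mid\re z\geq-\nu|z|/2\}$. Every $\mu_j$ satisfies $\re\mu_j\leq-\nu|\mu_j|$. The map $z\mapsto\re z+\frac34\nu|z|$ is $2$-Lipschitz, and therefore
\begin{equation}\label{eq:separation}
|z-\mu|\geq\nu(|z|+|\mu|)/8\qquad\text{if }z\in\Sigma\text{ and }\re\mu\leq-\nu|\mu| .
\end{equation}
A direct computation gives
\begin{equation}\label{eq:blaschke}
|F(z)|^{-2}=\prod_j\Big(1+\frac{4\re z\,\re\mu_j}{|z-\mu_j|^2}\Big).
\end{equation}
Hence $|F(z)|^{-1}\leq\exp(128\nu^{-2}\gamma(|z|)|\re z|)$ on $\Sigma$. Let $\theta=\nu^2/512$ and $a'=\theta a/(4L)$. Lemma~\ref{lem:fastslow} at the scale $a'$ yields $\gamma(\rho)\leq2La'+2Ld(a')^2/(a'\rho^2)$. With $C_1=(4L/\theta)^{3/2}$, it also yields $d(a')/a'\leq C_1d/a$. Consequently,
\begin{equation}\label{eq:lowerF}
\gamma(|z|)\leq\theta a\quad\text{and}\quad|F(z)|^{-1}\leq\e^{a|\re z|/4}\qquad\text{for }z\in\Sigma,\ |z|\geq C_1d/a .
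\end{equation}
We set $d_0=1/C_1$ and $c=\nu/32$.

\emph{Step 2: a localized bound for $\hat q$.} We claim that, if $z\neq0$ is not one of the $\mu_j$, then
\begin{equation}\label{eq:key}
\min\{1,|F(z)|\}\,\sn{\hat q(z)}\leq CM(b)\qquad\text{whenever }b\geq\max\{a,\gamma(|z|)+1/|z|\}.
\end{equation}
Let $r=|z|$. Form $F_1$ and $\gamma_1$ in the same way as $F$ and $\gamma$, with the additional exponent $-r$. Then $F_1(\zeta)=F(\zeta)(\zeta+r)/(\zeta-r)$ and $\gamma_1(r)\leq b$. Let $\mathcal{O}=\{|F_1|<2\}$. This is an open subset of the Riemann sphere that contains infinity and the closed left half-plane.

Take $\zeta\notin\mathcal{O}$ and put $x=\min\{1,|\zeta|/r\}$. Since $\re\zeta>0$, all factors in \eqref{eq:blaschke}, written for $F_1(\zeta)$, lie in $[0,1]$. Using \eqref{eq:separation} and the monotonicity properties of $\gamma_1$, we get
\[
\tfrac34\leq1-|F_1(\zeta)|^{-2}\leq C\gamma_1(|\zeta|)\re\zeta\leq Cb\,x^{-2}\re\zeta .
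\]
It follows that $x^4\e^{-s\re\zeta}\leq C\min\{1,b^2/s^2\}\leq4C\min\{1,b^2/(s+a/2)^2\}$ for $s>0$. Therefore,
\begin{equation}\label{eq:outside}
x^4\sn{\hat q(\zeta)}\leq CM(b),\qquad\zeta\notin\mathcal{O}.
\end{equation}
This proves \eqref{eq:key} if $z\notin\mathcal{O}$. Otherwise, let $H(\zeta)=\zeta^4/(\zeta-r)^4$. Every pole of $FH\hat q$ is a pole of $F_1$, so $FH\hat q$ is holomorphic near the closure of $\mathcal{O}$. On $\partial\mathcal{O}$, each factor of $F_1$ has modulus at least one. Hence $|F|\leq2$ and $2|\zeta-r|\geq|\zeta+r|\geq\max\{|\zeta|,r\}$ there, which gives $|H|\leq16x^4$. By \eqref{eq:outside} and the maximum principle, $\sn{FH\hat q}\leq CM(b)$ on $\mathcal{O}$. Since $|H(z)|\geq1/16$, \eqref{eq:key} follows.

\emph{Step 3: the case $d>d_0$.} Let $w_a(s)=\min\{1,a^2/s^2\}$ for $s\geq a/2$. Then \eqref{eq:weight} holds and $M=M(a)$. Put $r=2C_1d/a\geq2/a$. Let $\mathcal{C}$ be the positively oriented boundary of $\{|z|<r\}\cup(\mathbb{C}\setminus\Sigma)$, which consists of an arc and two rays. For $t$ within distance $ca$ of $[a,2a]$, the function $\e^{(t-a/2)z}$ decays exponentially in $\mathbb{C}\setminus\Sigma$. The residue theorem therefore gives
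\begin{equation}\label{eq:inversion}
q(t)=\frac1{2\pi\mathbf{i}}\int_{\mathcal{C}}\e^{(t-a/2)z}\hat q(z)\,\d z .
\end{equation}
By \eqref{eq:lowerF}, we may use \eqref{eq:key} with $b=a$ on $\mathcal{C}$, and we obtain $\sn{\hat q(z)}\leq CM\e^{a|\re z|/4}$. The integrand is thus bounded by $CM\e^{2ar}$ on the arc and by $CM\e^{-\nu a|z|/16}$ on the rays. Hence $\sn{q(t)}\leq CM(r\e^{2ar}+1/a)$. Since $ar=2C_1d\geq2$, this proves (a).

\emph{Step 4: the case $d\leq d_0$.} Let $\vartheta=6Ld^2\leq1/4$, $b=a/\vartheta$, and $w_a(s)=\vartheta\min\{1,b^2/s^2\}$ for $s\geq a/2$. Then \eqref{eq:weight} holds and $M=\vartheta M(b)$. By Lemma~\ref{lem:fastslow},
\[
\sum_j\min\{a|\mu_j|,1/(a|\mu_j|)\}\leq\vartheta .
\]
Put $\rho_-=4\vartheta/a$ and $\rho_+=1/(4\vartheta a)$, so that $\rho_-\leq1/a\leq\rho_+$. For $|z|=\rho\in[\rho_-,\rho_+]$, the numbers $x_j=\min\{\rho/|\mu_j|,|\mu_j|/\rho\}$ then satisfy $\sum_jx_j\leq1/4$. This annulus therefore contains no $\mu_j$, and on it
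\[
|F(z)|\geq\prod_j\frac{1-x_j}{1+x_j}\geq\frac12,\qquad\rho\gamma(\rho)\leq\frac14 .
\]
In particular, \eqref{eq:key} applies with our $b$ for all $|z|\geq\rho_-$.

For $t\in[a,2a]$, use \eqref{eq:inversion} with $\mathcal{C}$ now consisting of the circle $|z|=\rho_-$ and the boundary of $\{|z|>\rho_+\}\setminus\Sigma$. The bound \eqref{eq:lowerF} holds on the two rays, because $\rho_+\geq1/a\geq C_1d/a$. The integrand is thus bounded by $CM(b)$ on the circle and by $CM(b)\e^{-\nu a|z|/8}$ on the rest of $\mathcal{C}$. Differentiating under the integral, we get, for $i\in[0;2]$,
\[
\sn{q^{(i)}(t)}\leq CM(b)\Big(\rho_-^{i+1}+\rho_+^{i+1}\e^{-\nu a\rho_+/8}+\int_{\rho_+}^\infty\rho^i\e^{-\nu a\rho/8}\,\d\rho\Big)\leq CM(b)\Big(\frac\vartheta a\Big)^{i+1}.
\]
This is (b).
\end{proof}

The third result removes the rapidly growing modes and controls the others beyond the horizon. Its proof follows Tur\'an's interpolation argument \cite{Turan84}.

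\begin{lemma}\label{lem:split}
Let $p\in\mathcal{E}$, $B\geq1$, and $\sigma=8(B+1)D/T$. Then $p=p_-+p_+$, where the exponents of $p_-$ are among the $\lambda_j$ with $\re\lambda_j<\sigma/2$, those of $p_+$ are among the $\lambda_j$ with $\re\lambda_j>4D/T$, and
\[
\int_{-\infty}^{5T/8}\sn{p_+}\leq2\e^{(6-B/2)D}|p|_1,\qquad\int_{5T/8}^\infty\e^{-\sigma s}\sn{p_-(s)}\,\d s\leq|p|_1 .
\]
\end{lemma}
\begin{proof}
Let $h=T/(4D)$, $w_j=\e^{h\lambda_j}$, and $\chi(w)=\prod_{j=1}^{n+1}(w-w_j)$. Since $\int_{\mathbb{R}}\log\coth(|x|/2)\,\d x=\pi^2/2<5$, averaging gives an $x\in[B,B+1]$ such that $R=\e^x$ satisfies
\[
\prod_j\frac{R+|w_j|}{|R-|w_j||}=\prod_j\coth\frac{|x-h\re\lambda_j|}2\leq\e^{5(n+1)} .
\]
Let $p_-$ and $p_+$ be the parts of $p$ that belong to the exponents with $|w_j|<R$ and $|w_j|>R$, respectively. Their exponents are as claimed. For $i\in\mathbb{Z}$, define a polynomial of degree at most $n$ by
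\[
\Pi_i(w)=\frac1{2\pi\mathbf{i}}\oint_{|\zeta|=R}\frac{\chi(\zeta)-\chi(w)}{\chi(\zeta)(\zeta-w)}\,\zeta^i\,\d\zeta .
\]
We have $(\chi(\zeta)-\chi(w))/(\zeta-w)=\sum_r\prod_{j<r}(\zeta-w_j)\prod_{j>r}(w-w_j)$. For $|\zeta|=R$, the absolute values of its coefficients in $w$ add up to at most $(n+1)R^{-1}\prod_j(R+|w_j|)$. Those of $\Pi_i$ therefore add up to at most $(n+1)\e^{5(n+1)}R^i\leq\e^{6D}R^i$.

Off the circle, $\Pi_i(w)$ differs from $\frac1{2\pi\mathbf{i}}\oint\zeta^i(\zeta-w)^{-1}\d\zeta$ by a holomorphic multiple of $\chi(w)$. For $i\geq0$, this integral equals $w^i$ inside the circle and $0$ outside. For $i<0$, it equals $0$ inside and $-w^i$ outside. Let $\mathsf{S}$ be the shift by $h$ on the finite-dimensional space of functions with exponents $(\lambda_j)$. Since $\chi(\mathsf{S})=0$,
\[
\Pi_i(\mathsf{S})p=\mathsf{S}^ip_-\quad(i\geq0),\qquad\Pi_i(\mathsf{S})p=-\mathsf{S}^ip_+\quad(i<0).
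\]
Let $I_i=3T/4+[ih,(i+1)h]$, and note that $I_0,\dots,I_n\subseteq[0,T]$. Integrating over $I_0$ gives
\[
\int_{I_i}\sn{p_-}\leq\e^{6D+xi}|p|_1\quad(i\geq0),\qquad\int_{I_i}\sn{p_+}\leq\e^{6D+xi}|p|_1\quad(i<0).
\]
The intervals $I_i$ with $i<-D/2$ cover $(-\infty,5T/8)$, which proves the first estimate. For the second, we have $\e^{-\sigma s}\leq\e^{-12D-2xi}$ on $I_i$ when $i\geq0$. These intervals contribute at most $2\e^{-6D}|p|_1$. On $[5T/8,3T/4]$, we have $\e^{-\sigma s}\leq\e^{-10D}$ and $p_-=p-p_+$. This interval contributes at most $\e^{-10D}(1+\e^{6D})|p|_1$. The total is at most $|p|_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Apply Lemma~\ref{lem:split}, with $B$ to be chosen. By (A3), $|\re\lambda_j|\geq\alpha|\lambda_j|-D/T$ for all $j$.

The exponents of $p_+$ satisfy $2\re\lambda_j\geq\alpha|\lambda_j|+3D/T\geq\alpha r_j/2$. Thus Lemma~\ref{lem:halfline} applies to $s\mapsto p_+(5T/8-s)$ with $L=4/\alpha$, which does not depend on $B$. For $a\in\{T/8,T/4,T/2\}$, we have $1/2<d(a)\leq2D$. Part (a) of that lemma gives constants $C_2$ and $c_2>0$, depending on $\alpha$ only, such that
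\[
\sn{p_+(t)}\leq\e^{C_2D}T^{-1}\int_{-\infty}^{5T/8}\sn{p_+}
\]
for $t$ within distance $c_2T$ of $[0,T/2]$. We now fix $B=2C_2+14$. Then
\begin{equation}\label{eq:pplus}
\int_{-\infty}^{5T/8}\sn{p_+}\leq|p|_1,\qquad\sn{p_+(t)}\leq|p|_1/T\leq|p|_\infty\quad\text{for these }t .
\end{equation}

Next, let $q(s)=\e^{-\sigma s}p_-(s)$. Its exponents $\mu_j=\lambda_j-\sigma$ satisfy $|\mu_j|\leq8(B+1)r_j$ and
\[
-\re\mu_j\geq\max\{\sigma/2,|\re\lambda_j|\}\geq\alpha r_j/4 .
\]
So Lemma~\ref{lem:halfline} applies to $q$ with $L=\max\{4/\alpha,8(B+1)\}$, and we take $d_0$ from this application. By \eqref{eq:pplus} and Lemma~\ref{lem:split}, $\int_0^\infty\sn{q}\leq3|p|_1$, and $\sn{q}\leq2|p|_\infty$ on $[0,T/2]$. Define
\[
M_l=\int_0^\infty\sn{q}w_{a_l}+\frac{a_l}T|p|_1+\int_{J_l}\sn{p}.
\]
By \eqref{eq:weight}, $\sum_lw_{a_l}(s)\leq\sum_{a_l\leq2s}a_l/s\leq4$, so $\sum_lM_l\leq C|p|_1$. Splitting the first integral at $T/2$ bounds it by $4a_l|p|_\infty+6a_l|p|_1/T\leq10a_l|p|_\infty$. This proves \eqref{eq:masses}.

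Finally, $p(t)=\e^{\sigma t}q(t)+p_+(t)$. Since $d_l\geq D\sqrt{a_l/T}$, we have $a_l/T\leq\sigma a_l\leq C\min\{d_l,d_l^2\}$. Claim (a) now follows from Lemma~\ref{lem:halfline}(a) and \eqref{eq:pplus}. For (b), the product rule and Lemma~\ref{lem:halfline}(b) give the required bound for $\e^{\sigma t}q(t)$. Cauchy's estimates and \eqref{eq:pplus} give $a_l^{i+1}\sn{p_+^{(i)}}\leq C(a_l/T)^iM_l\leq Cd_l^2M_l$ on $J_l$ for $i\in[1;2]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
The matrix $-A$ satisfies (A3) and \eqref{eq:rates} with the same parameters, and the grid is symmetric. By passing to $p(T-\cdot)$, it therefore suffices to treat the steps in $[0,T/2]$. We may assume $K\geq1/d_0$, since both claims are trivial for bounded $K$. We show that each block $J_l$ contributes at most $CK^{-2}M_l$ to the sum of defects, and we verify (b) along the way. Claim (a) then follows from \eqref{eq:masses}.

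Suppose first that $N_l\geq1$, so that $d_l/N_l\leq2/K$. Parametrize $J_l$ by $s(\phi)=a_l(3-\cos\phi)/2$, $\phi\in[0,\pi]$. The grid points correspond to the angles $\phi_i=2\arctan(i/(N_l-i))$, with $\phi_{N_l}=\pi$. Consecutive angles differ by at most $4/N_l$, because the derivative of $2\arctan(x/(1-x))$ is at most $4$. The steps in $J_l$ thus have length at most $2a_l/N_l$.

\emph{Case 1: $N_l\geq1$ and $d_l\leq d_0$.} By Lemmas~\ref{lem:defect} and \ref{lem:local}(b), the defects in $J_l$ add up to at most $Cd_l^2M_l/N_l^2\leq CK^{-2}M_l$. Within a step, $p$ varies by at most $Cd_l^2M_l/(a_lN_l)\leq CK^{-1}|p|_\infty$.

\emph{Case 2: $d_l>d_0$.} Here $N_l\geq1$. Consider the entire $2\pi$-periodic functions
\[
f(\phi)=p(s(\phi))s'(\phi),\qquad g(\phi)=a_l\,p(s(\phi)).
\]
On the strip $|\im\phi|\leq c$, we have $|s'|\leq a_l$, so $s(\phi)$ is within distance $ca_l$ of $J_l$. By Lemma~\ref{lem:local}(a), both functions are bounded there by $\e^{Cd_l}M_l$. Their $j$th Fourier coefficients are therefore bounded by $\e^{Cd_l-c|j|}M_l$. Truncate both Fourier series at degree $\lceil Cd_l/c\rceil$, which is $O(d_l)$ because $d_l>d_0$. For $i\in[0;2]$, the $i$th derivatives of the remainders are bounded on $\mathbb{R}$ by $Cd_l^iM_l$. Moreover, $\int_0^{2\pi}\sn{f}=2\int_{J_l}\sn{p}\leq2M_l$, and $\sn{g}\leq a_l|p|_\infty$ on $\mathbb{R}$. Applying Lemma~\ref{lem:bernstein} to the truncations and using \eqref{eq:masses}, we obtain
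\[
\int_0^{2\pi}\sn{f''}\leq Cd_l^2M_l,\qquad\max_{\mathbb{R}}\sn{g'}\leq Cd_la_l|p|_\infty .
\]
The second bound shows that $p$ varies by at most $Cd_l|p|_\infty/N_l\leq CK^{-1}|p|_\infty$ within a step. Since $f'$ has mean zero, $\max_{\mathbb{R}}\sn{f'}\leq\int_0^{2\pi}\sn{f''}$. Since $s'\geq0$ on $[0,\pi]$, the defect of $p$ on a step equals the defect of $f$ on the corresponding interval of angles. Lemma~\ref{lem:defect} bounds the sum of these defects by $Cd_l^2M_l/N_l^2\leq CK^{-2}M_l$.

\emph{Case 3: a run of blocks with $N_l=0$.} The run forms one step $[u,v]$, and $d_l<1/K\leq d_0$ for all of its blocks. With sums taken over the run, Lemma~\ref{lem:local}(b) gives
\[
\df(p,[u,v])\leq2\int_u^v\sn{p(s)-p(v)}\,\d s\leq2\int_u^vs\,\sn{p'(s)}\,\d s\leq C\sum_ld_l^2M_l\leq CK^{-2}\sum_lM_l .
\]
Together with \eqref{eq:masses}, it also gives $\int_u^v\sn{p'}\leq C|p|_\infty\sum_ld_l^2$. No $\tau_j$ lies in a block of the run, since this would force $d_l\geq2^{-1/2}$. Along the run, \eqref{eq:density} therefore takes the form $d_l=e_1\sqrt{a_l}+e_2/\sqrt{a_l}$ with fixed $e_1,e_2\geq0$. Both terms are geometric sequences bounded by $1/K$, so $\sum_ld_l\leq7/K$ and $\sum_ld_l^2\leq7/K^2$. This proves (b) for the run.
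\end{proof}

\end{document}
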